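# Boundary Gliding and Sharp Decay Rates for a Planar Region Formation Control Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a formation slows down under the region formation control law of Rai and Mou when no reference velocity is tracked. We consider $N$ planar double integrators on a fixed connected graph, with at least one leader, at least one follower, and an inactive safety filter. The target region is compact, convex, and large enough to hold the leaders, in formation, in its interior. We prove that all speeds are $O(t^{-1/4})$. For one leader and a $C^4$ boundary of positive curvature, every solution either has speeds $O(t^{-1})$ or glides around the boundary forever, with speed asymptotic to an explicit multiple of $t^{-1/4}$. For all gains, gliding occurs on a nonempty open set of initial states. In a disc of radius $R$, this set includes states at rest. There the squared formation error of a gliding solution, summed over the edges, is asymptotic to $NR^2/(4c_2t)$, where $c_2$ is the velocity consensus gain. A polygonal region, or a second leader in a strictly convex region, gives speeds $O(t^{-1})$ for all solutions. Several leaders in a large disc attain this rate.

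## 1. Introduction

Region formation control (RFC) asks a group of agents to take a prescribed shape inside a target set, leaving the final location free. Region-based shape control [2] and set aggregation [3] solve related problems for second-order agents using feedback from each agent's own velocity. Rai and Mou [1] proposed a nominal RFC law that needs no velocity measurement. It combines a formation potential, a filtered estimate of relative velocities in the spirit of [4], and a force of constant magnitude. This force pushes a few informed agents, the stealthy leaders, toward the target whenever they are outside it. When no reference velocity is tracked, [1, Corollary 1] asserts that asymptotically the velocities agree, the shape is attained, and the leaders reach the target. No rate is given.

Inside the target, this law conserves momentum. The formation therefore coasts across the region and is pushed back at the far side, like a soft billiard ball. Does it ever settle, and how fast does it slow down? Three bodies of work come close to this question. First, when every coordinate is damped, bounded motions in a smooth convex potential converge to a minimizer [5], and alternatives between slow and fast decay are known at degenerate minima [6, 7]. Here the centroid is undamped. Second, Shu and Tadmor [8] study relative damping with a uniformly convex potential acting on all agents. Their rates concern relative motion, and a collective oscillation may persist. Here the potential vanishes on the whole target and acts only on the leaders. Third, the dissipative billiards of [9, 10] prescribe a reflection law at constant speed. Here the losses come from the internal dynamics. To our knowledge, none of these theories gives a rate for the RFC law.

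We answer the question in the plane, for a fixed connected graph with at least one follower, an inactive safety filter, and a compact convex target with room for the leaders. The contributions are as follows. First, all speeds decay as $O(t^{-1/4})$. Second, for one leader and a $C^4$ boundary of positive curvature, there are exactly two behaviors. Either the speeds are $O(t^{-1})$, or the formation circles the boundary infinitely often with speed of exact order $t^{-1/4}$. We compute the leading constant and show that the second behavior occurs on a nonempty open set. Thus positions need not converge, and no choice of gains improves the exponent. Third, a second leader in a strictly convex region improves the bound to $O(t^{-1})$ for all solutions. Finally, for discs, we show that gliding can start from rest and that the bound for several leaders is attained when the disc is large.

The strategy has two parts. A compactness argument shows that a formation can keep nearly all of its energy only by following the boundary. We then compare such a motion with an explicit gliding motion. At speed $u$, the centripetal force deforms the formation by an amount of order $u^2$. The deformation turns at a rate of order $u$, so the dissipated power is of order $u^6$. The mechanism resembles tidal dissipation in a viscoelastic body [11]. The main difficulty is that the leader may bounce on the boundary at frequencies too high for the velocity filter to damp effectively. We control these bounces by an observability estimate at contacts and by a curvature weight borrowed from Lazutkin's theory of convex billiards [12].

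Section 2 formulates the problem. Section 3.1 treats general convex regions, and Section 3.2 treats one leader in a smooth region. Section 4 studies discs, and Section 5 concludes. Proofs are collected in the appendices.

*Notations:* Norms are Euclidean. Matrices act on stacks of planar vectors coordinate by coordinate. For $a\in\mathbb R^N$ and $z\in\mathbb R^2$, $az$ is the stack $(a_iz)_i$. The vectors $\mathbf 1,\mathbf e_1\in\mathbb R^N$ are the all-ones vector and the first coordinate vector. We write $d_\Omega$ and $\mathcal P_\Omega$ for the distance to and projection onto $\Omega$, and $y_-=\max(-y,0)$. The letters $c,C$ denote positive constants that may change between occurrences. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Problem Formulation

Consider $N\ge2$ agents with positions $p_i\in\mathbb R^2$ on a fixed connected undirected graph $(\mathcal V,\mathcal E)$, with neighbor sets $\mathcal N_i$. The desired formation is given by distinct points $p_i^*$. The displacements $d_{ij}=p_i^*-p_j^*$ satisfy $\|d_{ij}\|<r$ on every edge, where $r$ is the sensing radius. The law of [1, Corollary 1] is

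$$
\dot p_i=v_i,\qquad \dot v_i=-c_1\sum_{j\in\mathcal N_i}\nabla_{p_i}\Phi_{ij}-c_2\sum_{j\in\mathcal N_i}\hat v_{ij}+F_i, \tag{1}
$$

$$
\Phi_{ij}=\frac{\|p_i-p_j-d_{ij}\|^2}{r^2-\|p_i-p_j\|^2+\mu},\qquad \hat v_{ij}=\dot\phi_{ij}=\eta(p_i-p_j-\phi_{ij}),
$$

with $\phi_{ji}(0)=-\phi_{ij}(0)$. The constants $c_1,c_2,c_3,\eta,\mu$ are positive. The force $F_i$ vanishes for followers and for leaders in the interior of the target $\Omega$. For a leader outside $\Omega$, it equals $-c_3(p_i-\mathcal P_\Omega(p_i))/d_\Omega(p_i)$. Solutions are understood in the sense of Filippov, so $F_i\in-c_3\partial d_\Omega(p_i)$ for $i$ in the leader set $\mathcal L$.

**Assumption 1.** There is at least one leader and at least one follower. The region $\Omega$ is compact and convex, and the set of admissible translations
$$\Omega_{\mathcal L}=\bigcap_{i\in\mathcal L}(\Omega-p_i^*)$$
has nonempty interior.

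This assumption holds throughout. We take $1\in\mathcal L$ and $p_1^*=0$.

Put $q_i=p_i-p_i^*$. Orient the edges, define $(Hq)_{ij}=q_i-q_j$, and let $w$ be the stack of the $\hat v_{ij}$. With $U=c_1\sum_{\mathcal E}\Phi_{ij}$, system (1) becomes

$$
\dot q=v,\qquad \dot v=f+F,\qquad \dot w=\eta(Hv-w),\qquad f=-\nabla U(q)-c_2H^Tw. \tag{2}
$$

We work on the domain where all denominators are positive. There $U$ is convex, since each term is a squared norm divided by a positive concave function. It blows up at the boundary of the domain and satisfies $U\ge c\|Hq\|^2$. Near the desired formation,

$$
\nabla U(q)=Kq+O(\|Hq\|^2),\qquad K=H^T\operatorname{diag}(k_{ij})H,\qquad k_{ij}=\frac{2c_1}{r^2+\mu-\|d_{ij}\|^2}. \tag{3}
$$

The centroid $x=\frac1N\sum_iq_i$ and its velocity $V=\dot x$ satisfy $N\dot V=\sum_iF_i$. We use the Lyapunov function of [1, Theorem 1] without its tracking terms:

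$$
E=\tfrac12\|v\|^2+U(q)+\frac{c_2}{2\eta}\|w\|^2+c_3\sum_{i\in\mathcal L}d_\Omega(p_i),\qquad \dot E=-c_2\|w\|^2. \tag{4}
$$

The derivative follows from the chain rule for convex functions, and the sublevel sets of $E$ are compact. The right-hand side of (2) is upper semicontinuous with nonempty compact convex values. For such inclusions, solutions exist, they continue as long as they stay in a compact set, and their locally uniform limits are solutions [13, §7]. All solutions are therefore global. We do not need uniqueness.

**Definition 1.** The *energy speed* is $\sigma=\sqrt{2E/N}$.

We have $\|V\|\le\sigma$ and $\|v\|+\|Hq\|+\|w\|\le C\sigma$, and every leader satisfies $d_\Omega(p_i)\le C\sigma^2$. The objectives are to find

1. the worst-case decay rate of $\sigma$;
2. the motions that attain it;
3. its dependence on the gains, the leaders, and the region.

**Remark 1.** A follower is needed. Two leaders in exact formation in a rectangle, with $d_{12}$ parallel to one side and a common velocity perpendicular to it, bounce in unison with constant energy.

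**Remark 2.** The full scheme of [1] has a switching graph and a safety filter. Our upper bounds and classification apply to any of its trajectories without tracking on which the graph is eventually a fixed graph as above and the filter is eventually inactive. Conversely, suppose that the graph is the desired graph of [1], no desired distance equals a switching threshold, and no obstacle is sensed. In the notation of [1], suppose also that $c_3<u_{\max}$ and
$$k_0(\|d_{ij}\|^2-\delta_{in}^2)>4\|d_{ij}\|(c_3+k_1u_{\max}/\eta)$$
on every edge. Since $\|\dot v_i\|\le c_3+O(\sigma)$, all filter constraints then hold strictly at small energy, and no edge switches. The low-energy solutions constructed below are then solutions of the full scheme.

## 3. Main Results

### 3.1. General convex regions

Let $\Delta$ be the diameter of $\Omega$, and let $\rho$ be the radius of a disc contained in $\Omega_{\mathcal L}$.

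**Definition 2.** The *window* starting at $t_0$ is $J=[t_0,t_0+T]$, where $\sigma_0=\sigma(t_0)>0$ and $T=4\Delta/\sigma_0$. Its *loss* is $\Lambda=1-E(t_0+T)/E(t_0)$. A leader is *in contact* when it is not in the interior of $\Omega$.

Two lemmas describe windows with small loss.

**Lemma 1.** The following hold, with constants that depend on $\Omega$ only through upper bounds for $\Delta/\rho$ and $1/\rho$.

1. If $\sigma_0$ is small, then $\int_J\|F\|\,dt\le C\sigma_0$.
2. For every $\varepsilon>0$ there is $\alpha>0$ with the following property. If $\sigma_0,\Lambda\le\alpha$ and $t\in[t_0+2,t_0+T-2]$, then
$$E(t)-\tfrac N2\|V(t)\|^2\le\varepsilon\sigma_0^2 .$$
If, in addition, leader $i$ is in contact at time $t$, then $|\langle m,V(t)\rangle|\le\varepsilon\sigma_0$ for every outer unit normal $m$ of $\Omega$ at $\mathcal P_\Omega(p_i(t))$.

*Proof.* See Appendix A.

A *corner* of a convex set is a boundary point with more than one outer unit normal.

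**Lemma 2.** Take a sequence of windows, possibly of different solutions, with $\sigma_0\to0$ and $\Lambda\to0$. Along a subsequence, the curves $\theta\mapsto x(t_0+\theta/\sigma_0)$ converge in $C^1_{\rm loc}(0,4\Delta)$ to a unit-speed curve $X$ in $\partial\Omega_{\mathcal L}$. No such sequence exists if $\Omega_{\mathcal L}$ has a corner.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumption 1, every solution of (1) has the following properties.

1. $\sigma(t)=O(t^{-1/4})$.
2. If $\Omega_{\mathcal L}$ has a corner, then $\sigma(t)=O(t^{-1})$. This is the case if $\Omega$ is a polygon, or if $\Omega$ is strictly convex and $|\mathcal L|\ge2$.

*Proof.* See Appendix C.

### 3.2. One leader in a smooth region

In this subsection, $\mathcal L=\{1\}$ and $\partial\Omega$ is a $C^4$ curve of length $\ell$ and curvature $\kappa>0$.

#### 3.2.1. Gliding: Coordinates

Let $\gamma(s)$ parametrize $\partial\Omega$ by arc length, in either orientation. Let $\tau=\gamma'$, and let $n$ be the inner unit normal. Then $\gamma''=\kappa n$ and $\gamma'''=\kappa'n-\kappa^2\tau$. In a fixed open tubular neighborhood of the boundary, write
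$$p_1=\gamma(s)+y\,n(s),\qquad F_1=\lambda n,\qquad u=\langle\tau,V\rangle .$$
Here $0\le\lambda\le c_3$, with $\lambda=0$ for $y>0$ and $\lambda=c_3$ for $y<0$.

Define $a,b\in\mathbb R^N$ by
$$Ka=\mathbf 1-N\mathbf e_1,\qquad Kb=c_2H^THa,\qquad a_1=b_1=0. \tag{5}$$
These equations have unique solutions because their right-hand sides sum to zero. The reference gliding motion is
$$\bar q=\mathbf 1\gamma-u^2a\gamma''+u^3b\gamma''',\qquad \bar v=u\mathbf 1\tau-u^3a\gamma''',\qquad \bar w=H\bar v,\qquad \bar\lambda=N\kappa u^2 .$$
With $\tilde q=q-\bar q$, $\tilde v=v-\bar v$, and $\tilde w=w-\bar w$, define the relative energy
$$W=\tfrac12\|\tilde v\|^2+\tfrac12\langle\tilde q,K\tilde q\rangle+\frac{c_2}{2\eta}\|\tilde w\|^2+P,\qquad P=c_3y_-+\bar\lambda y .$$
Let $\mathcal S(\varepsilon,\bar\sigma)$ be the open set of states with $p_1$ in the tubular neighborhood and
$$u>0,\qquad W<\varepsilon u^2,\qquad \sigma<\bar\sigma .$$
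We fix $\mathcal S_1=\mathcal S(\varepsilon_1,\bar\sigma_1)$, with $\varepsilon_1,\bar\sigma_1$ small enough for the next two lemmas.

#### 3.2.2. Gliding: Analysis

**Lemma 3.** Along solutions in $\mathcal S_1$, the following hold almost everywhere:
$$\|\tilde v\|+\|H\tilde q\|+\|\tilde w\|\le C\sqrt W,\qquad u^2|y|+y_-\le CW, \tag{6}$$
$$|\dot s-u|\le C\big(|\langle\tau,\tilde v_1\rangle|+u|y|\big)\le C\sqrt W\le u/2,\qquad |\dot u|\le C(u\sqrt W+u^4), \tag{7}$$
$$\tfrac{d}{dt}\langle n,V\rangle=\lambda/N-\kappa u\dot s,\qquad |\langle n,V\rangle|\le C(\sqrt W+u^3), \tag{8}$$
$$\dot W=-c_2\|\tilde w\|^2+u\frac{\kappa'}{\kappa}\bar\lambda y+O\big(u|\dot s-u|\sqrt W+W^{3/2}+u^2W+u^4\sqrt W+u^7\big). \tag{9}$$
In particular,
$$\dot W\le-c_2\|\tilde w\|^2+C(uW+u^7). \tag{10}$$

*Proof.* See Appendix D.

Near a contact, the filter output controls every error except the normal velocity of the leader.

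**Lemma 4.** Suppose that a solution lies in $\mathcal S_1$ on $I=[t_0-1,t_0+1]$ and that $y(t_0)\le0$. Put $\delta=\sup_I(\|\tilde w\|+u\sqrt W+u^3)$. Then
$$|y|+\|H\tilde q\|+\|\tilde v-\dot y\,\mathbf e_1n\|\le C\delta,\qquad \ddot y=\lambda-\bar\lambda+O(\delta)\quad\text{on }I, \tag{11}$$
and
$$\min_IW\le C\delta\big(\delta+u(t_0)^2\big). \tag{12}$$

*Proof.* See Appendix E.

**Lemma 5.** There is a set $\mathcal S_0=\mathcal S(\varepsilon_0,\bar\sigma_0)$, with $\varepsilon_0,\bar\sigma_0>0$, such that every solution entering $\mathcal S_0$ stays in $\mathcal S_1$ from then on and satisfies $W=O(u^{14/3})$.

*Proof.* See Appendix F.

The asymptotic law involves one constant of the network and one constant of the region:
$$\beta=\frac{c_2}{N}\|Ha\|^2>0,\qquad \Gamma=\frac1\ell\int_0^\ell\big(\kappa^4+\kappa'^2\big)\,ds .$$

**Theorem 2.** Let Assumption 1 hold with one leader, and let $\partial\Omega$ be $C^4$ with positive curvature. Every solution of (1) is of exactly one of the following types.

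1. *Fast:* $\sigma(t)=O(t^{-1})$.
2. *Gliding:* the leader's distance to $\partial\Omega$ tends to zero and, for one of the two orientations and every agent $i$,
$$\|v_i(t)\|\sim\sigma(t)\sim(4\beta\Gamma t)^{-1/4},\qquad s(t)\sim\tfrac43(4\beta\Gamma)^{-1/4}t^{3/4}, \tag{13}$$
$$\sum_{\{i,j\}\in\mathcal E}\|p_i-p_j-d_{ij}\|^2\sim\frac{N\kappa(s(t))^2}{4c_2\Gamma\,t}. \tag{14}$$

The set of initial states from which every solution glides is open. It contains every exact formation with $w=0$, with the leader on $\partial\Omega$, and with a sufficiently small nonzero common velocity tangent to $\partial\Omega$ at the leader.

*Proof.* See Appendix G.

**Remark 3.** The leading term in (14) does not depend on the graph, the choice of leader, or $c_1,c_3,\eta$. The leading speed in (13) is proportional to $c_1^{1/2}c_2^{-1/4}$, so a stiffer formation takes longer to slow down. If all $k_{ij}$ equal $k$, then (5) gives $\beta=c_2NL^+_{11}/k^2$, where $L^+$ is the pseudoinverse of the graph Laplacian. The agent that minimizes $L^+_{ii}$ has the largest information centrality and is the best single leader for noise rejection [14]. In (13), it gives the slowest decay.

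## 4. Circular Target Regions

Let $\Omega$ be the disc of radius $R$ about the origin, so that $\Gamma=R^{-4}$. With one leader, a gliding solution satisfies
$$\|v_i\|\sim R(4\beta t)^{-1/4},\qquad \sum_{\{i,j\}\in\mathcal E}\|p_i-p_j-d_{ij}\|^2\sim\frac{NR^2}{4c_2t}.$$
The scalar angular momentum $\mathcal M=x\times V$ gives a simple test for gliding. It also shows that the second rate in Theorem 1 is attained.

**Theorem 3.** Under Assumption 1, the following hold for the disc.

1. With one leader, there are $c,C>0$ such that every solution with $\sigma(0)\le c$ and $|\mathcal M(0)|>C\sigma(0)^2$ glides.
2. With one leader, there are initial states of arbitrarily small energy, with $v=0$, $w=0$, and the leader outside $\Omega$, from which every solution glides.
3. With at least two leaders, there are $R_0,\alpha>0$ such that, for $R\ge R_0$, every solution with $0<\sigma(0)\le\alpha$ and $|\mathcal M(0)|\ge R\sigma(0)/2$ satisfies $\|V(t)\|\asymp\sigma(t)\asymp t^{-1}$ for large $t$.

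*Proof.* See Appendix H.

For example, launch an exact formation with $w=0$, one leader inside the disc, and a small common velocity of magnitude $\sigma$. By part 1, it glides unless the leader's initial line of motion passes within $C\sigma$ of the center. For large $R$, the hypothesis of part 3 is met by an exact formation with $w=0$, $\|x\|=3R/4$, and a small common velocity perpendicular to $x$.

## 5. Conclusion and Future Work

Under Assumption 1, the worst-case decay exponent of the planar law (1) is $1/4$ for one leader in a $C^4$ region of positive curvature, whatever the gains. The solutions that attain it circle the boundary forever. A corner in the set of admissible translations raises the exponent to at least $1$, and a second leader creates such a corner in every strictly convex region. Three questions remain open: (i) whether the gliding states of Theorem 2 are dense, (ii) which exponents occur for corner-free boundaries with flat pieces or lower regularity, and (iii) how the results change in three dimensions or with velocity tracking.

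## Appendix A. Proof of Lemma 1

We use the following inequality here and later. If $\|g\|,\|\dot g\|\le B$ on an interval $I$ of length at least $2$, then
$$\sup_I\|g\|^3\le8B\int_I\|g\|^2\,dt. \tag{A.1}$$
Indeed, $\|g\|$ is at least half its maximum on a subinterval of length $\sup_I\|g\|/(2B)$.

*Part 1.* Let $\Omega_{\mathcal L}$ contain the disc of radius $\rho$ about $x_0$. For $z$ in this disc and $i\in\mathcal L$, the subgradient inequality gives $\langle F_i,z-q_i\rangle\ge c_3d_\Omega(p_i)$. Minimizing over $z$ gives
$$\langle F_i,x_0-q_i\rangle\ge\rho\|F_i\|+c_3d_\Omega(p_i). \tag{A.2}$$
Together with the convexity of $U$, this yields
$$\tfrac d{dt}\langle v,q-\mathbf 1x_0\rangle\le\|v\|^2-c_2\langle w,Hq\rangle-U-c_3\sum_{i\in\mathcal L}d_\Omega(p_i)-\rho\|F\|. \tag{A.3}$$
On $J$, the first two terms on the right are $O(\sigma_0^2)$, and $|\langle v,q-\mathbf 1x_0\rangle|\le C\sigma_0(\Delta+\sigma_0)$. Integration over $J$ proves part 1.

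*Part 2.* All $o(\cdot)$ estimates below are uniform as $\sigma_0,\Lambda\to0$. We have $\|w\|,\|\dot w\|\le C\sigma_0$ and $\int_J\|w\|^2\le C\Lambda\sigma_0^2$. By (A.1), $w=o(\sigma_0)$ on $J$. Since $H\dot q=w+\dot w/\eta$, both $Hq$ and $f$ vary by $o(\sigma_0)$ on subintervals of any fixed length $S$.

Integrating $\dot v=f+F$ over such a subinterval and using part 1 gives $\|f\|\le C\sigma_0/S+o(\sigma_0)$. As $S$ is arbitrary, $f=o(\sigma_0)$ on $J$. By (3), also $Hq=o(\sigma_0)$.

Fix $t\in[t_0+2,t_0+T-2]$ and a follower $j$. Since $\dot v_j=f_j$ and $Hq=o(\sigma_0)$, every agent $i$ satisfies
$$q_i(t+\theta)=q_i(t)+\theta v_j(t)+o(\sigma_0),\qquad|\theta|\le2. \tag{A.4}$$
The second difference of (A.4) at $\theta=-2,0,2$ gives
$$\int_{-2}^2(2-|\theta|)F_i(t+\theta)\,d\theta=o(\sigma_0).$$
Take the inner product with $x_0-q_i(t)$. By (A.2),
$$\langle F_i(t+\theta),x_0-q_i(t)\rangle\ge(\rho-C\sigma_0)\|F_i(t+\theta)\|,$$
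so $\int_{t-1}^{t+1}\|F_i\|=o(\sigma_0)$.

Consequently, $v_i$ varies by $o(\sigma_0)$ on $[t-1,t+1]$, and (A.4) gives $v_i(t)=V(t)+o(\sigma_0)$. Moreover, $\|F_i\|=c_3$ when leader $i$ is outside $\Omega$. A leader therefore spends time $o(\sigma_0)$ outside $\Omega$ in this interval, and $d_\Omega(p_i(t))=o(\sigma_0^2)$. These estimates give $E-\frac N2\|V\|^2=o(\sigma_0^2)$.

Finally, at a contact, $\|p_i(t)-\mathcal P_\Omega(p_i(t))\|\le C\sigma_0^2$ and
$$\langle m,p_i(t\pm1)-\mathcal P_\Omega(p_i(t))\rangle\le d_\Omega(p_i(t\pm1))\le C\sigma_0^2 .$$
By (A.4), $\langle m,V(t)\rangle=o(\sigma_0)$. ∎

## Appendix B. Proof of Lemma 2

The rescaled curves $X_k$ are $1$-Lipschitz, and $d_\Omega(X_k+p_i^*)\to0$ for $i\in\mathcal L$. A subsequence therefore converges uniformly to a curve $X$ in $\Omega_{\mathcal L}$. By Lemma 1, $\|X_k'\|\to1$ locally uniformly on $(0,4\Delta)$.

We claim that the $X_k'$ are locally equicontinuous. Otherwise, along a subsequence, there are intervals shrinking to some $\theta_*\in(0,4\Delta)$ on which the direction of $X_k'$ starts outside a fixed nondegenerate arc $A$ of the unit circle and then covers $A$.

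Fix $e\in A$. The velocity $V$ is locally constant when no leader is in contact. Hence, on each of these intervals, the direction $e$ is first attained while some leader $i$ is in contact. Along a further subsequence, $i$ is fixed, and the projections of its contact positions converge to $X(\theta_*)+p_i^*\in\partial\Omega$.

At each projection, choose an endpoint of the arc of outer unit normals. Normals turn monotonically along a convex curve, so these vectors can accumulate only at the endpoints of the normal arc at $X(\theta_*)+p_i^*$. By Lemma 1, $e$ is orthogonal to one of those endpoints. There are at most $2|\mathcal L|$ such vectors, which leaves finitely many possibilities for $e$. This contradicts the choice of $A$.

Thus a subsequence converges in $C^1_{\rm loc}$, and $X$ has unit speed. Wherever $X$ lies in the interior of $\Omega_{\mathcal L}$, it is locally affine, because $F=0$ there for large $k$. Such a straight piece has length at most $\Delta$. In at least one direction, it therefore meets the boundary at a parameter in $(0,4\Delta)$, transversally to a supporting line. Being $C^1$, the curve would then leave $\Omega_{\mathcal L}$. Hence $X$ lies in $\partial\Omega_{\mathcal L}$.

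A unit-speed $C^1$ curve is locally injective, so $X$ moves monotonically along the boundary. The boundary has length at most $\pi\Delta<4\Delta$. Thus $X$ passes through every boundary point, and none of them is a corner. ∎

## Appendix C. Proof of Theorem 1

*Convergence.* A sequence of forward time shifts of the solution, with shifts tending to infinity, converges to a solution with constant energy $\lim_{t\to\infty}E(t)$. Along the limit, $w\equiv0$. Hence $Hv\equiv0$ and $f$ is constant. A follower then has constant acceleration and bounded position, so it is at rest, and $v\equiv0$. Now (A.3) shows that the limiting energy is zero. Therefore $\sigma\to0$.

*From losses to rates.* Suppose that all late windows satisfy $\Lambda\ge c\sigma_0^{\nu-1}$ for some $\nu\ge1$. We may assume that $\sigma$ never vanishes. For consecutive windows $[t_k,t_{k+1}]$, put $\sigma_k=\sigma(t_k)$. Then
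$$\sigma_{k+1}^{-\nu}=\sigma_k^{-\nu}(1-\Lambda)^{-\nu/2}\ge\sigma_k^{-\nu}+c(t_{k+1}-t_k).$$
For $t\in[t_k,t_{k+1}]$, it follows that $t-t_0\le C\sigma_k^{-\nu}+4\Delta/\sigma_k\le C\sigma(t)^{-\nu}$. Hence
$$\sigma(t)=O(t^{-1/\nu}). \tag{C.1}$$

*Part 1.* We show that $\Lambda\ge c\sigma_0^3$ for small $\sigma_0$. Otherwise there are windows with $\sigma_0\to0$ and $\int_J\|w\|^2=o(\sigma_0^5)$. The Cauchy–Schwarz inequality gives $\int_J\|w\|=o(\sigma_0^2)$.

The vector $Hq-w/\eta$ has derivative $w$, so it varies by $o(\sigma_0^2)$ on $J$. Near zero, $f$ is a Lipschitz function of this vector and $w$. For a follower $j$, there is consequently a constant vector $A$ on each window with
$$\|\dot v_j-A\|\le o(\sigma_0^2)+C\|w\| .$$
Thus $v_j$ differs from an affine function of time by $o(\sigma_0)$. By Lemmas 1 and 2, the limit $X'$ is affine. It has unit length, so it is constant. This places a segment of length $4\Delta$ in $\Omega_{\mathcal L}$, which is impossible. Now apply (C.1) with $\nu=4$.

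*Part 2.* If there is a corner, Lemma 2 gives $\Lambda\ge c$ for small $\sigma_0$. Apply (C.1) with $\nu=1$.

If $\Omega$ is a polygon, so is $\Omega_{\mathcal L}$. Suppose instead that $\Omega$ is strictly convex, $|\mathcal L|\ge2$, and $\Omega_{\mathcal L}$ has no corner. The closed sets $\partial\Omega_{\mathcal L}\cap\partial(\Omega-p_i^*)$, $i\in\mathcal L$, cover $\partial\Omega_{\mathcal L}$. They are disjoint, since a common point would give $\Omega$ the same outer normal at two distinct points. By connectedness, one of them is the whole boundary. Then $\Omega-p_i^*=\Omega_{\mathcal L}\subset\Omega-p_j^*$ for distinct leaders $i,j$, which is impossible for a compact set. ∎

## Appendix D. Proof of Lemma 3

Since $u\le\sigma<\bar\sigma_1$, we may assume that $\bar\lambda\le c_3/2$. Then $P\ge\bar\lambda|y|$ and $P\ge c_3y_-/2$, which gives (6). In particular, $|y|\le C\varepsilon_1$, so $p_1$ stays away from the edge of the tubular neighborhood. We also have $\sqrt W\le u$.

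From $v_1=(1-\kappa y)\dot s\,\tau+\dot y\,n$ and $\bar v_1=u\tau$, we obtain
$$\dot y=\langle n,\tilde v_1\rangle,\qquad\dot s-u=\frac{\langle\tau,\tilde v_1\rangle+\kappa uy}{1-\kappa y}.$$
The definitions of $u$ and $\bar v$ give
$$\sum_i\langle\tau,\tilde v_i\rangle=O(u^3),\qquad\langle n,V\rangle=O(\sqrt W+u^3). \tag{D.1}$$
Since $N\dot V=\lambda n$, we obtain (8) and $\dot u=\kappa\dot s\langle n,V\rangle$. This proves (7).

By (5),
$$-K\bar q-c_2H^T\bar w=\kappa u^2(\mathbf 1-N\mathbf e_1)n .$$
Also, $\|Hq\|^2=O(W+u^4)$. Put $\tilde f=-K\tilde q-c_2H^T\tilde w$. Differentiating the reference motion and using (2), (3), and (7) gives
$$
\begin{aligned}
\dot{\tilde q}&=\tilde v-(\dot s-u)\mathbf 1\tau+O(u^2\sqrt W+u^4),\\
\dot{\tilde v}&=\tilde f+(\lambda-\bar\lambda)\mathbf e_1n-\mathbf 1\big(\dot u\,\tau+\kappa u(\dot s-u)n\big)+O(W+u^4),\\
\dot{\tilde w}&=\eta(H\tilde v-\tilde w)+O(u^4).
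\end{aligned} \tag{D.2}
$$
Furthermore,
$$\dot P=-(\lambda-\bar\lambda)\dot y+\dot{\bar\lambda}y,\qquad\dot{\bar\lambda}=\bar\lambda\big(u\kappa'/\kappa+O(\sqrt W+u^3)\big).$$

Insert these expressions into $\dot W$ and use $K\mathbf 1=0$. The terms $\langle\tilde v,K\tilde q\rangle$, $c_2\langle H\tilde v,\tilde w\rangle$, and $(\lambda-\bar\lambda)\dot y$ cancel. By (D.1), the term containing $\dot u\,\tau$ is $O(u^4\sqrt W+u^7)$. The remaining terms give (9). Inequality (10) follows from (6), (7), and $2u^4\sqrt W\le uW+u^7$. ∎

## Appendix E. Proof of Lemma 4

Superscripts $\tau,n$ denote components in the moving frame. This frame turns at rate $O(u)$, and $W\le u\sqrt W\le\delta$. By (6), (7), and (D.2), the following equations hold up to errors $O(\delta)$, for $*\in\{\tau,n\}$:
$$\tfrac d{dt}H\tilde q^{\,*}=H\tilde v^{\,*}=\tilde w^{\,*}+\tfrac1\eta\tfrac d{dt}\tilde w^{\,*},\qquad \tfrac d{dt}\tilde v^{\,\tau}=\tilde f^{\,\tau},\qquad \tfrac d{dt}\tilde v^{\,n}=\tilde f^{\,n}+(\lambda-\bar\lambda)\mathbf e_1 .$$
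Thus $H\tilde q^{\,*}$ and $\tilde f^{\,*}$ vary by $O(\delta)$ on $I$. For $|\theta|\le1$, the integrals $\int_{t_0}^{t_0+\theta}\tilde v_i^{\,*}\,dt$ agree across agents up to $O(\delta)$. Except for the leader's normal component, these integrals equal
$$\theta\,\tilde v_i^{\,*}(t_0)+\tfrac12\theta^2\tilde f_i^{\,*}(t_0)+O(\delta).$$
The coefficients of these polynomials therefore agree up to $O(\delta)$.

In the tangential direction, $\sum_i\tilde f_i=0$ and (D.1) now give $\tilde f^{\,\tau},\tilde v^{\,\tau}=O(\delta)$ on $I$.

In the normal direction, there are numbers $A,B$ such that every follower $j$ satisfies
$$\tilde f_j^{\,n}=A+O(\delta),\qquad\tilde v_j^{\,n}(t_0+\theta)=B+A\theta+O(\delta).$$
Hence $\tilde f_1^{\,n}=-(N-1)A+O(\delta)$. By (6), $y\ge-C\delta$ on $I$, so $y(t_0)=O(\delta)$. Since $\dot y=\tilde v_1^{\,n}$,
$$y(t_0+\theta)=B\theta+\tfrac12A\theta^2+O(\delta). \tag{E.1}$$
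Taking $\theta=\pm1$ gives $|B|\le A/2+C\delta$.

Suppose that $A$ exceeds a sufficiently large multiple of $\delta$. Then $y>0$ on one of the two intervals $\frac12\le\pm\theta\le1$, namely one on which $B\theta\ge0$. There $\lambda=0$, so $\ddot y\le-(N-1)A+C\delta<0$. However, by (E.1), the second difference of $y$ with step $1/4$ on that interval is $A/16+O(\delta)>0$. This is a contradiction.

Thus $A,B=O(\delta)$, and $y$, $\tilde f$, and the followers' velocity errors are $O(\delta)$. Since $\|H\tilde q\|\le C\|K\tilde q\|$, this proves (11).

Fix $C_0$ with $|y|\le C_0\delta$ on $I$, and let $t_1$ maximize $y(t)-3C_0\delta(t-t_0)^2$ on $I$. The maximum is interior, so $\dot y(t_1)=O(\delta)$. If $y(t_1)<0$, then near $t_1$ we have
$$\ddot y\ge c_3-\bar\lambda-C\delta>6C_0\delta,$$
provided that $\bar\sigma_1$ is small. This contradicts maximality. Hence $y(t_1)\ge0$ and $P(t_1)\le Cu(t_1)^2\delta$. By (7), $u(t_1)\asymp u(t_0)$. All other terms of $W(t_1)$ are $O(\delta^2)$, which proves (12). ∎

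## Appendix F. Proof of Lemma 5

We choose a small $\alpha\in(0,1)$, then a small $\varepsilon_0$, and then a small $\bar\sigma_0$. The constants $c,C,c_0$ below do not depend on these choices.

Suppose that the state at $t_0$ is in $\mathcal S_0$, with values $u_0,W_0$. Put $J=[t_0,t_0+\alpha/u_0]$. In $\mathcal S_1$ we have $|\dot u|\le Cu^2$. Together with (10), Gronwall's inequality gives
$$u=(1+O(\alpha))u_0,\qquad W(t')\le(1+C\alpha)W(t)+C\alpha u_0^6\quad(t\le t'\text{ in }J). \tag{F.1}$$
These bounds keep the solution in $\mathcal S_1$ throughout $J$.

We claim that
$$W_0\ge\alpha^{-2/3}u_0^{14/3}\quad\Longrightarrow\quad W(t_0+\alpha/u_0)\le(1-c_0)W_0 \tag{F.2}$$
for some $c_0>0$. If $\min_JW\le W_0/2$, this follows from (F.1). Otherwise $W\asymp W_0$ on $J$. Put
$$\chi=\min\big(1,\sqrt{W_0}/u_0^2\big)\ge u_0^{1/3}.$$

Let $I\subset J$ be an interval of length $2$ centered at a contact time. By (12), $\delta\ge c\chi\sqrt{W_0}$. On the other hand,
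$$u\sqrt W+u^3\le Cu_0^{2/3}\sqrt{W_0}\le Cu_0^{1/3}\chi\sqrt{W_0}.$$
Hence $\sup_I\|\tilde w\|\ge c\chi\sqrt{W_0}$. Since $\|\tilde w\|,\|\dot{\tilde w}\|\le C\sqrt{W_0}$, inequality (A.1) gives
$$\int_I\|\tilde w\|^2\,dt\ge c\chi^3W_0 .$$

By (7) and (8), a subinterval of $J$ without contact has length at most $C(\sqrt{W_0}/u_0^2+u_0)$. There are two cases.

- If $\chi=1$, this length is at most $C(\sqrt{\varepsilon_0}/u_0+u_0)<\alpha/u_0-2$. So at least one interval $I$ exists.
- If $\chi<1$, this length is at most $C$. So there are at least $c\alpha/u_0$ disjoint intervals $I$. The hypothesis of (F.2) gives $\chi^3\ge u_0/\alpha$.

In both cases, $\int_J\|\tilde w\|^2\ge cW_0$. Integrating (10) bounds the final value of $W$ by $(1-c+C\alpha)W_0$. This proves (F.2) for small $\alpha$.

If the hypothesis of (F.2) holds, then both $W/u^2$ and $W/u^{14/3}$ contract over $J$ by a factor of at most $1-c_0/2$, again for small $\alpha$. If it fails, then (F.1) gives
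$$W\le2\alpha^{-2/3}u^{14/3}<\varepsilon_0u^2\quad\text{on }J.$$
Either way, the final state lies in $\mathcal S_0$, and the argument can be repeated. The successive intervals have length at least $\alpha/\bar\sigma_0$, so they cover all later times. The ratio $W/u^{14/3}$ is bounded at their endpoints, and by (F.1) it is bounded between them. ∎

## Appendix G. Proof of Theorem 2

*Step 1: Solutions that avoid $\mathcal S_0$ in both orientations are fast.* We claim that, for some $c>0$,
$$\Lambda\ge c\ \text{ for every window with }\sigma_0\le c\text{ that avoids both sets }\mathcal S_0. \tag{G.1}$$
Otherwise Lemmas 1 and 2 apply to a sequence of such windows. Along a subsequence and for a suitable orientation, at their midpoints we have $y\to0$, $u/\sigma_0\to1$, and
$$\|v-u\mathbf 1\tau\|^2+\|Hq\|^2+\|w\|^2+y_-=o(u^2).$$
Thus $W=o(u^2)$, and the midpoints eventually lie in $\mathcal S_0$. This contradiction proves (G.1). By (C.1), a solution that avoids both sets is fast.

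*Step 2: The bounces dissipate a negligible amount of energy.* Consider a solution that enters $\mathcal S_0$. In this step and the next, constants may depend on the solution. Lemma 5 gives $W=O(u^{14/3})$. Theorem 1 gives $u\to0$ and
$$Y(t):=\int_t^\infty u^6\,dt'<\infty .$$
Since $w$ is square integrable and $\bar w=O(u^3)$, the function $\tilde w$ is square integrable as well.

By (8), every interval $[k,k+1]$ with $k$ a large integer contains a contact time, and $\int_k^{k+1}\lambda=O(u^2)$. Here $u$ may be evaluated anywhere in $[k-1,k+2]$, by (7). Let $I_k\supset[k,k+1]$ be the interval of length $2$ centered at this contact. Let $\delta_k$ be its value of $\delta$ in Lemma 4, and put $D_k=\int_{I_k}\|\tilde w\|^2$. By (6) and (A.1),
$$\delta_k\le Cu^{7/3},\qquad\delta_k\le C\big(u^{7/9}D_k^{1/3}+u^3\big). \tag{G.2}$$

On $[k,k+1]$, use (7), (9), (11), and the identity $\lambda y=-c_3y_-$ to obtain
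$$
\begin{aligned}
\dot s&=u+O(\delta_k),\qquad W=\tfrac12\dot y^2+P+O(\delta_k^2),\qquad \tfrac d{dt}(y\dot y)=\dot y^2-P+O(\delta_k^2),\\
\dot W&=-c_2\|\tilde w\|^2+u\frac{\kappa'}\kappa(P-c_3y_-)+O\big(u^{10/3}\delta_k+u^{19/3}\big).
\end{aligned}
$$
Introduce the weight $h(s)=\kappa(s)^{-2/3}$ and the function
$$Z=hW-\tfrac12h'u\,y\dot y .$$
By (6), $Z=O(W)$. Since $h\kappa'/\kappa=-\frac32h'$, the terms of $\dot Z$ involving $\dot y^2$ and $P$ add up to
$$h'u\Big[\big(\tfrac12\dot y^2+P\big)-\tfrac32P-\tfrac12\big(\dot y^2-P\big)\Big]=0 .$$
The derivative of $h'u$ is $O(u^2)$, and $y\dot y=O(\delta_ku^{7/3})$. Therefore
$$\dot Z=-c_2h\|\tilde w\|^2+\tfrac32h'u\,c_3y_-+O\big(u^{10/3}\delta_k+u^{19/3}\big).$$

We have $\int_k^{k+1}c_3y_-=\int_k^{k+1}\lambda y_-=O(u^{20/3})$. By (G.2) and Young's inequality, for every $\varepsilon>0$,
$$Z(k+1)-Z(k)\le-c\int_k^{k+1}\|\tilde w\|^2\,dt+\varepsilon D_k+C_\varepsilon u^{37/6}.$$
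Sum over $k\ge\lfloor t\rfloor$. The intervals $I_k$ have bounded overlap, so for small $\varepsilon$ the terms $\varepsilon D_k$ are absorbed, apart from an initial contribution $O(u(t)^{14/3})$. Since $Z\to0$ and $37/6>6$,
$$\int_t^\infty\|\tilde w\|^2\le C\Big(u(t)^{14/3}+\int_t^\infty u^{37/6}\Big)=o\big(E(t)+Y(t)\big). \tag{G.3}$$

*Step 3: The asymptotic law.* By (4) and Theorem 1, $E(t)=c_2\int_t^\infty\|w\|^2$. Also,
$$c_2\|\bar w\|^2=N\beta u^6(\kappa^4+\kappa'^2)\asymp u^6 .$$
The triangle inequality in $L^2(t,\infty)$ and (G.3) give
$$E(t)\sim N\beta\int_t^\infty u^6(\kappa^4+\kappa'^2)\,dt'.$$

By (7), $\dot s\sim u$ and $\dot u=o(u^2)$. Hence $1/u=o(t)$ and $s\to\infty$, and $u$ changes by a factor $1+o(1)$ during each lap. Splitting $[t,\infty)$ into full laps yields $E\sim N\beta\Gamma Y$. On the other hand, $E=\frac N2u^2+O(W+u^4)$. Thus $u^2\sim2\beta\Gamma Y$, and
$$\tfrac d{dt}Y^{-2}=2u^6/Y^3\longrightarrow2(2\beta\Gamma)^3 .$$
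Integration gives $u^4\sim(4\beta\Gamma t)^{-1}$. Finally, (6) and Lemma 5 give
$$y=O(u^{8/3}),\qquad v_i=u\tau+O(u^{7/3}),\qquad Hq=-\kappa u^2(Ha)n+O(u^{7/3}).$$
These estimates prove (13) and (14). Since the two types exclude each other, a solution glides exactly when it enters one of the sets $\mathcal S_0$.

*Step 4: Openness.* Suppose that every solution from a given state glides, but that fast solutions start arbitrarily close to it. A sequence of these converges locally uniformly to a solution from the given state. The limit enters one of the open sets $\mathcal S_0$, so the approximating solutions eventually do too. This is a contradiction.

The exact formations in the statement have $\sigma=u$ and $W=O(u^4)$ for a suitable orientation. They belong to $\mathcal S_0$ when $u$ is small. ∎

## Appendix H. Proof of Theorem 3

Each $F_i$ is parallel to $p_i$, so
$$N\dot{\mathcal M}=\sum_{i\in\mathcal L}(x-p_i)\times F_i. \tag{H.1}$$

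*Part 1.* With one leader, $x-p_1=O(\sigma)$. By Lemma 1, $\mathcal M$ changes by at most $C\sigma_0^2$ in a window. Along a fast solution with small $\sigma(0)$, (G.1) shows that $\sigma^2$ decreases geometrically over consecutive windows. Since $\mathcal M\to0$, summation gives $|\mathcal M(0)|\le C\sigma(0)^2$. Any solution with small $\sigma(0)$ that violates this inequality must glide.

*Part 2.* Choose unit vectors $m,e\in\mathbb R^2$ at an angle of $\pi/4$. For small $\xi>0$, let $q^\circ(t)$ be the free motion, with $F=0$, that starts from
$$q^\circ(0)=R\mathbf 1m-\xi ae,\qquad v=0,\qquad w=0 .$$
Its centroid stays at $x^\circ=Rm-\xi\bar ae$, where $\bar a=\mathbf 1^Ta/N=a^TKa/N>0$. In particular, $x^\circ\times m\ne0$.

The linearized free system is exponentially stable relative to its centroid. Indeed, its energy has derivative $-c_2\|w\|^2$, and $w\equiv0$ forces $Hv\equiv0$ and $Kq\equiv0$. Consequently,
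$$q^\circ(t)=\mathbf 1x^\circ+\xi z(t)e+O(\xi^2)$$
uniformly for $t\ge0$, together with two derivatives. Here $z$ is the scalar linearized motion from $z(0)=\bar a\mathbf 1-a$.

Since $\mathbf 1^Tz=0$, equation (5) gives $z_1=-z^TKa/N$. The energy of $z$ is strictly decreasing, because its filter output is analytic and not identically zero. Hence $z^TKz<a^TKa$ for $t>0$, and the Cauchy–Schwarz inequality gives $z_1(t)<\bar a=z_1(0)$. Moreover, $z_1\to0$ and $\ddot z_1(0)=1-N<0$. Fix $\xi$ sufficiently small. There are then $t_1,c>0$ such that
$$\tfrac{d^2}{dt^2}\|p_1^\circ\|\le-c\ \text{ on }[0,t_1],\qquad\|p_1^\circ\|\le R-c\ \text{ on }[t_1,\infty). \tag{H.2}$$

Now translate the initial positions by $\varepsilon^2m$, restore the force $F$, and let $\varepsilon\to0$. The leader starts at rest at distance $\varepsilon^2$ outside the disc. For a short time, its radial acceleration lies between two negative constants. It therefore enters the disc at a time $t_\varepsilon\asymp\varepsilon$, with
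$$NV=-c_3t_\varepsilon\big(m+o(1)\big).$$
At that time, the state is within $O(\varepsilon)$ of the unperturbed one.

Up to time $\varepsilon^{-1/2}$, the free continuation stays uniformly within $o(1)$ of the unperturbed motion. This holds because the relative dynamics are exponentially stable and the centroid drifts by $O(\sqrt\varepsilon)$. By (H.2), it makes no further contact during this time, so it is the actual solution. At time $\varepsilon^{-1/2}$, the relative motion is exponentially small. Thus $\sigma=O(\varepsilon)$, while $|\mathcal M|\asymp\varepsilon$ because $x^\circ\times m\ne0$. Part 1 applies for small $\varepsilon$.

*Part 3.* For large $R$ we may take $\rho=R/2$, so the constants of Lemma 1 do not depend on $R$. At small energy, $\|x\|\le R+1$ and $\|x-p_i\|\le C$. By (H.1), $\mathcal M$ varies by at most $C\sigma_0$ in a window, with $C$ independent of $R$.

By Lemma 1, we can choose $\alpha$ so that, whenever $\sigma_0,\Lambda\le\alpha$, we have $\|V\|\ge0.9\sigma_0$ on $[t_0+2,t_0+T-2]$ and $|\langle m,V\rangle|\le0.1\sigma_0$ at contacts in this interval. We claim that, for large $R$, the inequality $|\mathcal M|\ge R\sigma/2$ passes from the start of each window to its end.

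- If $\Lambda>\alpha$, then at the end
$$|\mathcal M|\ge(R/2-C)\sigma_0\ge\tfrac R2\sqrt{1-\alpha}\,\sigma_0\ge R\sigma/2 .$$
- If $\Lambda\le\alpha$, a contact occurs in $[t_0+2,t_0+T-2]$. Otherwise $x$ would travel more than $2R+2$ along a straight line. At this contact, $x=Rm+O(1)$ and $|m\times V|\ge0.8\sigma_0$. Hence $|\mathcal M|\ge(0.8R-C)\sigma_0\ge R\sigma/2$ at the end.

This proves the claim. On each consecutive window $[t_k,t_{k+1}]$, we therefore have
$$\sigma(t)\ge\|V(t)\|\ge\frac{|\mathcal M(t)|}{R+1}\ge\frac{R/2-C}{R+1}\,\sigma(t_k)\ge\frac{\sigma(t_k)}3 .$$
For $k\ge1$, it follows that $\|V(t)\|\ge\sigma(t_{k-1})/9$. Since $t\ge t_k-t_{k-1}=8R/\sigma(t_{k-1})$, we obtain $\|V(t)\|\ge8R/(9t)$. Theorem 1 supplies the matching upper bound. ∎
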